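\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\FCR}{FCR}
\DeclareMathOperator{\pFCR}{pFCR}
\DeclareMathOperator{\FCP}{FCP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Online Selective Conformal Prediction: \\ A Short Proof of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

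\begin{document}
\maketitle

\begin{abstract}
When prediction intervals are issued only at adaptively chosen times, their validity depends on which past observations are used for calibration. Sale and Ramdas proved that three calibration strategies give coverage conditional on the history of selection decisions. We give a three-paragraph proof of their theorem that treats the three strategies at once and uses no auxiliary result. The conditioning event splits into finitely many product sets, and on each of them the test point and its calibration points are subject to the same constraint. Counting ranks then finishes the proof. The argument does not need the assumption that the selection rules are independent of the offline data, and it allows conditioning on future decisions as well as past ones. Control of the false coverage rate therefore follows from exchangeability alone.
\end{abstract}

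\section{Introduction}\label{sec:introduction}
\emph{Conformal prediction} \citep{vovk2005algorithmic} attaches a prediction interval to the output of an arbitrary model. In its split form, a candidate label is accepted unless its score is unusually large compared with the scores of a labeled \emph{calibration} sample. If that sample and the test pair $(X_t,Y_t)$ are exchangeable, the resulting interval satisfies
\begin{align*}
\Prob\{Y_t\in\widehat C_t(X_t)\}\ge 1-\alpha .
\end{align*}

Suppose now that observations come in a stream and that, on seeing $X_t$, an analyst decides whether to issue an interval ($S_t=1$) or not ($S_t=0$). Only issued intervals matter, so one asks for \emph{selection-conditional coverage}:
\begin{align}\label{eq:scc}
\Prob\{Y_t\in\widehat C_t(X_t)\mid S_t=1\}\ge 1-\alpha .
\end{align}
This is delicate when each decision affects the rules used later, because reordering the data can then change both the rules and the calibration sample. Following \citet{weinstein2020online} and an early version of \citet{bao2025cap}, \citet{sale2025online} studied how to choose the calibration sample in this setting. Their main result, Theorem~4.5,\footnote{Statement numbers refer to the arXiv version of March 2025.} says that the strategies \texttt{S-FIX}, \texttt{EXPRESS} and \texttt{K-EXPRESS} have \emph{strong} selection-conditional coverage:
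\begin{align}\label{eq:strong}
\Prob\{Y_t\in\widehat C_t(X_t)\mid S_0=s_0,\dots,S_{t-1}=s_{t-1},\,S_t=1\}\ge 1-\alpha
\end{align}
for every history of positive probability.

Their proof compares the procedure with a second run on permuted data, and it passes through four lemmas. The two runs generate the same rules (Lemma~4.2). For each strategy, they therefore choose the same indices (Lemma~4.4). The data on this random index set are then conditionally exchangeable (Lemma~B.1). Finally, a standard conformal result gives a valid p-value (Lemma~B.2), which is inverted.

We begin instead by fixing the decisions. This makes every rule a nonrandom function, and the conditioning event can be written out as a disjoint union of product sets. The symmetry that is needed can be read from the formula for these sets. There is thus no second run to analyze, no permutation of a random index set, and no case distinction between strategies. The final step is the classical rank count of Mondrian conformal prediction \citep{vovk2005algorithmic,vovk2012conditional}, which we carry out in full. Our contribution is the reduction to that step.

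Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:osci} expresses the three strategies by one formula. Section~\ref{sec:scc} contains the theorem and its entire proof. Section~\ref{sec:fcr} deduces control of the false coverage rate (FCR). Related work and a discussion follow, and the appendices verify a quantile convention and two side remarks.

\section{Problem Setup}\label{sec:setup}
We work in the setting of \citet{sale2025online}. The observations are $Z_j=(X_j,Y_j)\in\X\times\Y$. Those with $j\in\{-n,\dots,-1\}$ are \emph{offline} data, available from the start, and those with $j\ge0$ arrive \emph{online}, each label being revealed before the next feature. A fixed score function $R:\X\times\Y\to\mathbb R$ gives scores $R_j=R(X_j,Y_j)$, which may be tied. At time $t\ge0$, a selection \emph{rule} $\Sr_t:\X\to\{0,1\}$ produces the \emph{decision} $S_t=\Sr_t(X_t)$. All maps are measurable, and $\alpha\in(0,1)$.

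\begin{definition}\label{def:driven}
The rules are \emph{decision driven} if each $\Sr_t$ is $\sigma(S_0,\dots,S_{t-1})$-measurable. In other words, each possible history $(s_0,\dots,s_{t-1})$ prescribes a nonrandom function $\X\to\{0,1\}$, which serves as $\Sr_t$ when that history occurs.
\end{definition}

Our only distributional assumption is that the offline and online observations are jointly exchangeable. \citet{sale2025online} also assume that the rules are independent of the offline data (their Assumption~(A)). We do not use this.

\section{Online Selective Conformal Inference}\label{sec:osci}
At time $t$ the procedure runs as follows.

\begin{tcolorbox}[colframe=black,colback=white,boxsep=0pt,left=3pt,sharp corners,boxrule=0.8pt]
\begin{enumerate}
\item Compute $S_t=\Sr_t(X_t)$. If $S_t=0$, issue nothing.
\item Otherwise choose calibration indices $\D_t\subseteq\{-n,\dots,t-1\}$.
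\item Put $r_t=\lceil(1-\alpha)(|\D_t|+1)\rceil$. Let $q_t$ be the $r_t$-th smallest of the scores $(R_j)_{j\in\D_t}$, or $q_t=\infty$ if $r_t>|\D_t|$.
\item Issue $\widehat C_t(X_t)=\{y\in\Y:R(X_t,y)\le q_t\}$.
\end{enumerate}
\end{tcolorbox}

\noindent
Here $q_t$ is the usual conformal quantile, the one used in the proof of \citet{sale2025online}; see Appendix~\ref{app:prelim}. By its definition,
\begin{align}\label{eq:miss}
Y_t\notin\widehat C_t(X_t)\iff R_j<R_t\text{ for at least $r_t$ indices }j\in\D_t .
\end{align}

\subsection{Calibration selection strategies}
Each of the three strategies has a set of candidate indices $j$, and keeps those for which $\Sr_t(X_j)=1$ and certain earlier rules treat $X_j$ and $X_t$ alike.
\begin{itemize}
\item \texttt{S-FIX} has the offline indices as candidates and consults no earlier rule.
\item \texttt{EXPRESS} has all $j<t$ as candidates and requires $\Sr_i(X_j)=\Sr_i(X_t)$ for $0\le i<t$.
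\item \texttt{K-EXPRESS} has the offline indices and the last $k$ online indices before $t$ as candidates. It requires $\Sr_i(X_j)=\Sr_i(X_t)$ for those same online indices $i$.
\end{itemize}

\subsection{A common form}
Call $W\subseteq\{0,\dots,t\}$ a \emph{window} if $t\in W$, and let $P=\{-n,\dots,-1\}\cup W$. When $S_t=1$, the condition $\Sr_t(X_j)=1$ reads $\Sr_t(X_j)=\Sr_t(X_t)$. All three strategies are therefore of the form
\begin{align}\label{eq:window}
\D_t\cup\{t\}=\{j\in P:\ \Sr_i(X_j)=\Sr_i(X_t)\text{ for all }i\in W\},\tag{W}
\end{align}
with $W=\{t\}$, $W=\{0,\dots,t\}$ and $W=\{\max(0,t-k),\dots,t\}$, respectively.

\section{Selection-Conditional Coverage}\label{sec:scc}
We first show the idea on a small instance.

\begin{example}
Take \texttt{EXPRESS} with $\X=[0,2]$, $n=t=2$ and $\Sr_i(x)=\Ind{x<1+\frac12\sum_{l<i}S_l}$. The decisions are $(1,0,1)$ exactly when
\[
X_0<1,\qquad X_1\ge\tfrac32,\qquad X_2<\tfrac32 .
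\]
This event is not symmetric in $X_0$ and $X_2$. Split it by recording which of $[0,1)$, $[1,\frac32)$ and $[\frac32,2]$ contains each feature. One of the pieces is
\[
X_{-2},X_0,X_2\in[0,1),\qquad X_{-1}\in[1,\tfrac32),\qquad X_1\in[\tfrac32,2].
\]
On this piece $\D_2=\{-2,0\}$, and the piece is symmetric in $Z_{-2},Z_0,Z_2$.
\end{example}

\begin{theorem}\label{thm:main}
Let $0\le t\le T$, let $Z_{-n},\dots,Z_T$ be exchangeable, and let the rules be decision driven. Suppose that $\D_t$ is given by \eqref{eq:window} for some window $W$. Then
\[
\Prob\{Y_t\in\widehat C_t(X_t)\mid S_0=s_0,\dots,S_T=s_T\}\ge1-\alpha
\]
for every decision sequence $s\in\{0,1\}^{T+1}$ of positive probability with $s_t=1$.
\end{theorem}

\begin{proof}
Let $E$ be the conditioning event, and let $f_i$ be the nonrandom rule prescribed by $(s_0,\dots,s_{i-1})$. If the decisions before time $i$ agree with $s$, then $\Sr_i=f_i$. By induction,
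\begin{align}\label{eq:history}
E=\{f_i(X_i)=s_i\text{ for }0\le i\le T\}.
\end{align}

Call $\kappa(x)=(f_i(x))_{i\in W}$ the \emph{type} of $x$, and split $E$ into finitely many pieces according to the types $a_j$ of the features $X_j$, $j\in P$. For $i\in W$, the type of $X_i$ already specifies $f_i(X_i)$, so each nonempty piece has the form
\begin{align}\label{eq:piece}
B=\{\kappa(X_j)=a_j\text{ for }j\in P\}\cap\{f_i(X_i)=s_i\text{ for }i\in\{0,\dots,T\}\setminus P\}.
\end{align}
On $B$, formula \eqref{eq:window} says that $\D_t\cup\{t\}$ is the nonrandom set $G=\{j\in P:a_j=a_t\}$.

Put $r=\lceil(1-\alpha)|G|\rceil$. For $j\in G$, let $M_j$ be the event that $R_l<R_j$ for at least $r$ indices $l\in G$. By \eqref{eq:miss}, on $B$ the interval misses $Y_t$ exactly when $M_t$ occurs. Exchanging $Z_j$ and $Z_t$ turns $M_t$ into $M_j$ and, as $a_j=a_t$, leaves \eqref{eq:piece} unchanged. Hence $\Prob(B\cap M_t)=\Prob(B\cap M_j)$. Moreover, $M_j$ fails for the $r$ indices in $G$ with the smallest scores, however ties are broken. Therefore
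\begin{align}\label{eq:count}
\Prob(B\cap M_t)=\frac1{|G|}\sum_{j\in G}\Prob(B\cap M_j)\le\frac{|G|-r}{|G|}\,\Prob(B)\le\alpha\,\Prob(B).
\end{align}
Sum over the pieces and divide by $\Prob(E)$.
\end{proof}

Taking $T=t$ and the three windows of Section~\ref{sec:osci} gives \eqref{eq:strong}, and averaging over histories gives \eqref{eq:scc}. This is all of Theorem~4.5 of \citet{sale2025online}. Their merged strategy \texttt{EXPRESS-M} intersects two such intervals whose levels sum to $\alpha$, so, as they observe, it is valid by a union bound.

\begin{remark}\label{rem:exact}
If the scores are almost surely distinct, the same proof gives the miscoverage exactly:
\[
\Prob\{Y_t\notin\widehat C_t(X_t)\mid E\}=\E\left[\frac{\lfloor\alpha(|\D_t|+1)\rfloor}{|\D_t|+1}\,\middle|\,E\right].
\]
\end{remark}

\begin{remark}
The score and the rules may also depend on a training set or a random seed, provided the observations are exchangeable given it. The bound $\Prob(E\cap\{Y_t\notin\widehat C_t(X_t)\})\le\alpha\Prob(E)$ then holds conditionally on that input, and one takes expectations.
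\end{remark}

\section{FCR Control}\label{sec:fcr}
Let $N_T=\sum_{t=0}^TS_t$ be the number of intervals issued by time $T$. The fraction of them that miss is
\[
\FCP(T)=\frac{1}{\max(1,N_T)}\sum_{t\le T:\,S_t=1}\Ind{Y_t\notin\widehat C_t(X_t)}.
\]
As in \citet{weinstein2020online}, put $\FCR(T)=\E[\FCP(T)]$ and, assuming $\Prob(N_T>0)>0$, put $\pFCR(T)=\E[\FCP(T)\mid N_T>0]$.

\begin{proposition}\label{prop:fcr}
Let $Z_{-n},\dots,Z_T$ be exchangeable and let the rules be decision driven. If a strategy of the form \eqref{eq:window} is used at each time $t\le T$, then $\FCR(T)\le\pFCR(T)\le\alpha$.
\end{proposition}

\begin{proof}
Given a nonzero decision sequence $(s_0,\dots,s_T)$, the variable $\FCP(T)$ is the average of a fixed set of miscoverage indicators. Each has conditional mean at most $\alpha$ by Theorem~\ref{thm:main}. Averaging over these sequences bounds $\pFCR(T)$, and $\FCR(T)=\Prob(N_T>0)\pFCR(T)$.
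\end{proof}

\begin{remark}\label{rem:future}
For the three strategies, this bound appears in Proposition~5.2 of \citet{sale2025online}, who adapt the averaging argument from \citet{weinstein2020online}. Since \eqref{eq:strong} conditions only on decisions up to time $t$, their proof has a further step: given those decisions, later ones are taken to be independent of miscoverage at time $t$. This is true for independent observations. It can fail for exchangeable ones, even under Assumption~(A); Appendix~\ref{app:proofs} has an example. Theorem~\ref{thm:main} makes the step unnecessary, so their bound holds as stated.
\end{remark}

\section{Other Related Work}\label{sec:related}
The closest work is \citet{sale2025online}, to whom the guarantee \eqref{eq:strong} and the strategies \texttt{EXPRESS} and \texttt{K-EXPRESS} are due. The one-line induction behind \eqref{eq:history} is what remains of their Lemma~4.2.

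Calibrating within the category of the test point is Mondrian conformal prediction; see \citet{vovk2005algorithmic}, \citet[Proposition~3]{vovk2012conditional} and \citet[Sections~4.4 and~4.6]{angelopoulos2024theoretical}. Conditioning on category memberships and counting ranks is the standard way to analyze it. In that language, our proof observes that along a fixed decision sequence, \eqref{eq:window} is a Mondrian method whose categories already record the decisions made on its candidates. The product form \eqref{eq:history} is analogous to the rectangle property of deterministic communication protocols \citep{kushilevitz1997communication}.

\citet{jin2024confidence} choose calibration points by swapping them with the test point, for selection rules that are invariant under permutations of the calibration data. Decision driven rules need not have this invariance. The revised version of \citet[Proposition~1]{bao2025cap} uses swaps in the online setting. It proves \eqref{eq:scc} for i.i.d.\ data from two symmetry conditions, one on the selection indicators and one on the remaining calibration set, which must then be verified for the strategy at hand. Our proof also uses a swap, but applies it only to the explicit event \eqref{eq:piece}.

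\citet{zheng2026online} handle arbitrary selection rules by calibrating over the permutations of the data that preserve the selection event. Their scope is much wider than ours, but their prediction sets differ in general from those considered here, and their FCR guarantee uses additional conditional independence conditions. \citet{humbert2025online} update a threshold from coverage feedback and obtain long-run guarantees.

\section{Discussion}
The proof uses two properties of \eqref{eq:window}. All candidates are compared with the test point under the same list of rules, so that they have types. That list also contains the rule originally applied to each online candidate, so that its type records its decision. Calibrating on all past points with $\Sr_t(X_j)=1$, which \citet{sale2025online} found can fail, has the first property but lacks the second.

Nothing else about the window matters. It need not be an interval, and it may be chosen as a function of $S_0,\dots,S_{t-1}$, since the proof fixes these at the outset. A larger window offers more candidates but divides them among more types. How to choose it to obtain short intervals is a question we leave open.

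\appendix

\section{The Quantile Convention}\label{app:prelim}
The proof in \citet{sale2025online} identifies miscoverage with the event $p\le\alpha$, where
\[
p=\frac{\#\{j\in\D_t\cup\{t\}:R_j\ge R_t\}}{|\D_t|+1}.
\]
This event says that at least $(1-\alpha)(|\D_t|+1)$ calibration scores lie strictly below $R_t$. Since the count is an integer, it is the event in \eqref{eq:miss}. Their theorem and ours thus concern the same intervals.

Their description of the algorithm writes the threshold as an empirical $(1-\alpha)$-quantile, which has to be read with this finite-sample correction. Without the correction, take $n=1$, $t=0$, $\Sr_0\equiv1$ and i.i.d.\ continuous scores. The threshold would be $R_{-1}$, and the coverage would be $1/2$ for every $\alpha$.

\section{Omitted Proofs}\label{app:proofs}
Neither argument below is needed for Theorem~\ref{thm:main} or Proposition~\ref{prop:fcr}.

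\begin{proof}[Proof of Remark~\ref{rem:exact}]
With distinct scores, exactly $|G|-r=\lfloor\alpha|G|\rfloor$ of the events $M_j$ occur, so the first inequality in \eqref{eq:count} is an equality. On $B$ we have $|G|=|\D_t|+1$. Summing over the pieces and dividing by $\Prob(E)$ gives the formula.
\end{proof}

\begin{proof}[Example for Remark~\ref{rem:future}]
Let $n=T=1$ and $\alpha=1/2$. Let $\Theta$ be uniform on $\{0,1\}$ and let $U_{-1},U_0,U_1$ be uniform on $[0,1]$, all independent. The observations $Z_j=(\Theta,\Theta U_j)$ are exchangeable. Take $R(x,y)=|y|$, $\Sr_0\equiv1$ and $\Sr_1(x)=x$. These rules are nonrandom, so they are decision driven and independent of the offline data. All three strategies give $\D_0=\{-1\}$ and $q_0=R_{-1}$, so the interval at time $0$ misses exactly when $\Theta U_0>\Theta U_{-1}$. Since $S_1=\Theta$, this has probability $1/2$ given $S_1=1$ and probability $0$ given $S_1=0$. As $S_0$ is constant, miscoverage at time $0$ is not independent of $S_1$ given $S_0$.
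\end{proof}

\end{document}
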